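\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eop}{\hspace{\fill}$\Box$\medskip}

\begin{document}
\title{\bf Exact Conditions for the Convergence of Kernel Backfitting in Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backfitting is the standard way to fit an additive model. For two covariates and Nadaraya--Watson smoothers, Xia (2009, \textit{Bernoulli}) gave a sufficient condition for its convergence: in each covariate the bandwidth bridges every gap in the data. He conjectured that weak conditions suffice for more covariates. We give conditions that are necessary and sufficient. For two covariates we obtain a criterion valid for every design, and for three we show that Xia's condition does not prevent divergence. For any fixed number of dependent random covariates with positive marginal densities on compact intervals, we show that backfitting converges if and only if no observation is isolated in two covariates. This holds with probability tending to one, simultaneously for bandwidths from order $\log n/n$ up to a constant, and it yields the sharp bandwidth threshold. We also find the threshold for normal covariates. There, with a compactly supported kernel and bandwidths of order $n^{-1/5}$, backfitting converges exactly when no correlation exceeds $3/5$ in absolute value.
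\end{abstract}

\section{Introduction}

Let the response $Y$ and the covariates $X_1,\dots,X_d$ follow the additive model
\begin{equation}
Y=m_0+m_1(X_1)+\dots+m_d(X_d)+\varepsilon, \label{model}
\end{equation}
with $E(\varepsilon\mid X_1,\dots,X_d)=0$ and $Em_j(X_j)=0$. Backfitting estimates the components by smoothing partial residuals against one covariate at a time. Buja, Hastie and Tibshirani (1989) proved its convergence for symmetric smoothers with eigenvalues in $[0,1]$. Kernel smoothers are not in this class. For local polynomials and $d=2$, Opsomer and Ruppert (1997) assumed that the joint and marginal densities satisfy $\sup|f_{12}/(f_1f_2)-1|<1$. Opsomer (2000) gave sufficient conditions for general $d$ in terms of matrix norms.

The closest work to ours is Xia (2009). His theorem states that Nadaraya--Watson backfitting with $d=2$ converges if, in both covariates, each order statistic gives positive weight to the adjacent ones. We call this the \textit{gap condition}. For densities bounded away from zero on compact intervals, it holds with probability tending to one when $nh/\log n\to\infty$. Xia left general $d$ as a conjecture.

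Other results also give sufficient conditions. Mammen, Linton and Nielsen (1999) introduced a different algorithm, smooth backfitting, and proved its convergence by comparison with the population iteration. Hiabu, Mammen and Meyer (2022) gave a finite-sample condition for that algorithm, which again excludes gaps in each covariate. Lee, Mammen and Park (2010) used the population comparison for ordinary backfitting, with bandwidths of order $n^{-1/5}$ and a joint density that is positive on a compact box. For categorical covariates, related iterations on sparse random designs were studied by Ghosh, Hastie and Owen (2022) and Papaspiliopoulos, Stumpf-F\'etizon and Zanella (2023).

Here we determine when Nadaraya--Watson backfitting converges and when it does not. Gaps in a single covariate turn out to be harmless. The obstruction is an observation that has no neighbour in two covariates at once, and our main result, Theorem 3, says that in a random design it is the only obstruction. This resembles the role of isolated points in the connectivity of random geometric graphs (Penrose, 1997). For $d\ge3$, however, convergence is not a consequence of connectivity, and a spectral argument is needed.

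\section{Main results}

Let $(Y_i,X_{i1},\dots,X_{id})$, $i=1,\dots,n$, be the data, where $n,d\ge2$, and put $\mathbf Y=(Y_1,\dots,Y_n)^\top$. The letters $i,l$ index observations and $j,k,a$ index covariates. For a kernel $K\ge0$ with $K(0)=1$ and bandwidths $h_{ij}>0$, set
$$
K_j(i,l)=K\Big(\frac{X_{lj}-X_{ij}}{h_{ij}}\Big),\qquad N_j(i)=\sum_{l=1}^nK_j(i,l),\qquad S_j(i,l)=\frac{K_j(i,l)}{N_j(i)}.
$$
The bandwidths are \textit{constant} if $h_{ij}=h_j$. The \textit{window} of $i$ in covariate $j$ is $W_j(i)=\{l:K_j(i,l)>0\}$. Observation $i$ is \textit{doubly isolated} if $W_j(i)=W_k(i)=\{i\}$ for some $j\ne k$.

Write $H=I-\one\one^\top/n$ and $S_j^*=HS_j$. One sweep of backfitting is
\begin{equation}
\mathbf m_j^{new}=S_j^*\Big(\mathbf Y-\sum_{k<j}\mathbf m_k^{new}-\sum_{k>j}\mathbf m_k^{old}\Big),\qquad j=1,\dots,d. \label{sweep}
\end{equation}
Let $\rho_n$ be the spectral radius of the linear part of (\ref{sweep}). We say that the algorithm \textit{converges} if $\rho_n<1$. Equivalently, for every $\mathbf Y$ the iterates have a limit that does not depend on the starting value. This limit is then the unique solution of the normal equations. For $d=2$, updating both components simultaneously gives the same notion of convergence.

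We begin with $d=2$. Let $\Gamma$ be the directed graph on the observations with an edge from $i$ to each $l\in W_1(i)\cup W_2(i)$. A \textit{closed class} is a strongly connected component that no edge leaves.

\begin{Theorem}
Let $d=2$. For every design and all bandwidths, the algorithm converges if and only if $\Gamma$ has exactly one closed class. If there are several, and one of them supports no probability vector that is stationary for both $S_1$ and $S_2$, then the iterates are unbounded for all $\mathbf Y$ outside a proper linear subspace.
\end{Theorem}

\begin{Remark}\rm
The gap condition in just one of the two covariates already makes $\Gamma$ strongly connected, so Theorem 1 contains Xia's theorem. The last step of the proof in the arXiv version of Xia (2009) deduces that a product has spectral radius below 1 from the same property of its factors. This is not valid for general nonsymmetric matrices. Our proof works with the product itself.
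\end{Remark}

From now on we assume the following.
\begin{itemize}
\item[(K)] $K$ is symmetric, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$.
\end{itemize}
The literal extension of Xia's theorem to three covariates is false.

\begin{Proposition}
For every continuous kernel satisfying (K), there is a design with $d=3$, $n=16$, no ties and constant bandwidths, such that the gap condition holds in all three covariates and $\rho_n>1$.
\end{Proposition}

We therefore suppose that the data are a random sample from (\ref{model}), with $d$ fixed. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$. We assume:
\begin{itemize}
\item[(A1)] Each $X_j$ has a continuous distribution function $F_j$. For some $q>2$ and all $j\ne k$, the pair $(F_j(X_j),F_k(X_k))$ has a density $c_{jk}\in L^q([0,1]^2)$.
\item[(A2)] If the $g_j(X_j)$ have mean zero and finite variance, and $\sum_jg_j(X_j)=0$ almost surely, then each $g_j(X_j)=0$ almost surely.
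\end{itemize}
When the densities exist, $c_{jk}$ is the ratio $f_{jk}/(f_jf_k)$ on the quantile scale. It may vanish, and it may be unbounded. Condition (A2) says that the model is identified. Let $\rho_0$ be the spectral radius of the population sweep, in which $S_j^*$ is replaced by $E(\cdot\mid X_j)$ acting on functions with mean zero. Under (A1) and (A2) we have $\rho_0<1$; the classical argument is recalled in Section 3.

The next theorem allows arbitrary continuous marginals and varying bandwidths. Given an integer $N$, call row $i$ of $S_j$ \textit{light} if $N_j(i)<N$, and \textit{heavy} otherwise. Put
$$
T_j=\bigcup_{i:\,N_j(i)<N}W_j(i),\qquad \mathcal E_j=T_j\cap\bigcup_{k\ne j}T_k,\qquad \mathcal E=\bigcup_j\mathcal E_j .
$$
Thus $T_j$ is the part of the sample where covariate $j$ is sparse, and $\mathcal E$ is the part where at least two covariates are sparse. Consider the following conditions on the sample.
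\begin{itemize}
\item[(B1)] Every window has at most $n/N$ members, and $|h_{ij}-h_{lj}|\le|X_{ij}-X_{lj}|$ for all $i,l,j$.
\item[(B2)] For $j\ne k$, any $N$ observations that are consecutive in covariate $k$ include at most $\sqrt N$ members of $T_j$.
\item[(B3)] No observation lies in three of the sets $T_j$. The sets $W_j(i)\setminus\{i\}$, for $1\le j\le d$ and $i\in\mathcal E_j$, are disjoint from each other and from $\mathcal E$.
\end{itemize}

\begin{Theorem}
Assume (K), (A1) and (A2), and let $\rho_0<\rho<1$. For every sufficiently large fixed $N$, w.h.p.\ the following hold simultaneously for all bandwidths satisfying (B1) and (B2).
\begin{itemize}
\item[(a)] If $\mathcal E$ is empty, then $\rho_n<\rho$.
\item[(b)] If the bandwidths are constant and (B3) holds, then the algorithm converges if and only if no observation is doubly isolated.
\end{itemize}
\end{Theorem}

\begin{Remark}\rm
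Take the uniform kernel on $[-1,1]$, and let $h_{ij}$ be the distance from $X_{ij}$ to its $N$th nearest neighbour. Then every $T_j$ is empty and part (a) applies. So a sufficiently large \textit{fixed} number of neighbours gives convergence, for any $d$, at nearly the population rate.
\end{Remark}

Now suppose that
\begin{itemize}
\item[(A3)] each $X_j$ takes values in $[0,1]$ and has a continuous, positive density $f_j$ there.
\end{itemize}
For $\mathbf h=(h_1,\dots,h_d)$ define
$$
\psi_{jk}(\mathbf h)=\min_{(x,y)\in\,\mathrm{supp}(X_j,X_k)}2\{h_jf_j(x)+h_kf_k(y)\},\qquad \psi(\mathbf h)=\min_{j<k}\psi_{jk}(\mathbf h).
$$

\begin{Theorem}
Assume (K) and (A1)--(A3), and let $\epsilon>0$ and $\rho_0<\rho<1$. There is $h_0>0$ such that, for every fixed $\zeta\in(0,1)$, w.h.p.\ the following hold simultaneously for all constant bandwidths with $\epsilon\log n/n\le h_j\le h_0$, $j=1,\dots,d$.
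\begin{itemize}
\item[(a)] The algorithm converges if and only if no observation is doubly isolated.
\item[(b)] If $n\psi(\mathbf h)\ge(1+\zeta)\log n$, then $\rho_n<\rho$. If $n\psi(\mathbf h)\le(1-\zeta)\log n$, then the algorithm does not converge.
\end{itemize}
\end{Theorem}

For a common bandwidth, the point at which convergence begins can be computed from the data. Put
$$
\delta_{ij}=\min_{l\ne i}|X_{lj}-X_{ij}|,\qquad \hat h=\max_i\max_{j<k}\min(\delta_{ij},\delta_{ik}).
$$

\begin{Corollary}
Assume (K) and (A1)--(A3), and let $h_1=\dots=h_d=h$. There is $h_0>0$ such that w.h.p.\ the algorithm converges for every $h\in(\hat h,h_0]$ and for no $h<\hat h$. If the marginals are uniform, then for every real $x$,
$$
P(4n\hat h-\log n\le x)\to\exp\Big\{-\binom d2e^{-x}\Big\}.
$$
\end{Corollary}

\begin{Remark}\rm
These statements are simultaneous in the bandwidths, so they cover bandwidths chosen from the data. For uniform marginals the gap condition needs $h$ to be about $\log n/n$. The true threshold is one quarter of this, for every $d$ and every dependence allowed by (A1) and (A2).
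\end{Remark}

For normal covariates the extreme spacings are of order $(\log n)^{-1/2}$. The gap condition therefore fails w.h.p.\ at every bandwidth $n^{-\delta}$, $\delta>0$. Theorem 2 still applies.

\begin{Theorem}
Assume (K). Let $(X_1,\dots,X_d)$ be nonsingular normal, and let $r$ be the largest absolute correlation between two covariates. Let $h_j=c_jh$, where the $c_j>0$ are fixed and $h\to0$ is deterministic. Put
$$
h^*=n^{-(1-r)/2}(\log n)^{-(1+r)/2}.
$$
If $h/h^*\to\infty$, then $\rho_n<\rho$ w.h.p.\ for every $\rho\in(\rho_0,1)$. If $h/h^*\to0$, then w.h.p.\ the algorithm does not converge. In particular, for $h=n^{-1/5}$ the probability of convergence tends to $1$ if $r\le3/5$ and to $0$ if $r>3/5$.
\end{Theorem}

In the negative parts of Theorems 2--4, the normal equations are singular, so they do not define the estimator. All our results concern Nadaraya--Watson smoothers. We have not determined the exact criterion for local polynomials of higher degree.

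\section{Proofs}

Theorem 1 uses finite Markov chains. Theorem 2 uses the Hardy--Littlewood maximal inequality and an expansion property of the ranks, and Theorems 3 and 4 follow from it by counting. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\one_A$ is the indicator vector of $A$.

For complex $z$, put $z_{jk}=1$ if $k<j$ and $z_{jk}=z$ if $k>j$. Let $G(z)$ be the block matrix with diagonal blocks $I$ and $(j,k)$ block $z_{jk}S_j^*$. By (\ref{sweep}), $\lambda\ne0$ is an eigenvalue of the sweep exactly when $G(1/\lambda)$ is singular.

\medskip
\textbf{Proof of Theorem 1.} Since $S_j\one=\one$, we have $HS_jH=HS_j$. The nonzero eigenvalues of the sweep are therefore those of $HM$, where $M=S_2S_1$. The eigenvalues of $HM$ are those of $M$ with one copy of 1 replaced by 0.

The matrix $M$ is stochastic and has a positive diagonal. Every edge of $\Gamma$ is a transition of $M$, and every transition of $M$ is a path in $\Gamma$. Hence $M$ and $\Gamma$ have the same closed classes, and these are aperiodic. The eigenvalue 1 of $M$ has multiplicity equal to the number of closed classes, and all other eigenvalues have modulus less than 1. This proves the criterion.

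After $t$ sweeps, $\mathbf m_2=Hx_t$, where $x_{t+1}=Mx_t+(S_2-M)\mathbf Y$. Let $\pi_C$ be the stationary law of $M$ on a closed class $C$. On $C$, the entries of $x_t/t$ tend to $\pi_C^\top(S_2-I)\mathbf Y$. The vectors $\pi_C^\top(S_2-I)$ have disjoint supports. If one of them vanishes, then the corresponding $\pi_C$ is stationary for $S_2$, and hence for $S_1$. So under the stated hypothesis they are not all equal, and $Hx_t$ is unbounded for $\mathbf Y$ outside a proper subspace. \eop

\textbf{Proof of Proposition 1.} Take all bandwidths equal to 1. Since $K(1)=0$, there is $x\in(0,1)$ with $t=K(x)<1/25$. Place groups $A,B,C,D$ of $5,5,5,1$ observations at
$$
(0,1+x,0),\qquad(1+x,0,0),\qquad(1+x,1+x,1),\qquad(x,x,0).
$$
The three-dimensional space $V$ of centred vectors that are constant on the groups is invariant under each $S_j^*$. We restrict these matrices to $V$, and $G(z)$ to $V^3$.

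Each $S_j$ is reversible, with stationary weights proportional to $N_j(i)$, and has two closed classes. Call $A\cup D$, $B\cup D$ and $C$ the first classes of $S_1$, $S_2$ and $S_3$. Then $S_j^*$ has the simple eigenvalue 1, and its other eigenvalues are real and less than 1. A right eigenvector $u_j$ is the centred indicator of the first class. A left eigenvector $v_j$ is the stationary law on the first class minus that on the second. With $w=(1+5t)/(26+10t)$,
$$
(v_j^\top u_k)_{j,k}=\begin{pmatrix}1&w-1/2&-1/2\\ w-1/2&1&-1/2\\ -6/11&-6/11&1\end{pmatrix}.
$$
The determinant is $(3/2-w)(w-1/22)$, which is negative because $t<1/25$.

Replace $S_j^*$ by $M_j=(1-\theta)S_j^*$. The determinant of $G(1)$ becomes
$$
\prod_j\det(I-M_j)\cdot\det\Big\{I+\sum_j(I-M_j)^{-1}M_j\Big\}.
$$
As $\theta\downarrow0$, each $\theta^{-1}\det(I-M_j)$ has a positive limit, and $\theta(I-M_j)^{-1}M_j\to u_jv_j^\top$. So $\det G(1)$ is a positive multiple of $\det(v_j^\top u_k)$ and is negative. Since $\det G(0)=1$, there is a root in $(0,1)$, and $\rho_n>1$.

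Finally, $\rho_n$ is continuous in the design. Shrink all coordinates slightly and then break the ties. All gaps become less than 1, and $\rho_n>1$ still holds. \eop

We prepare for Theorem 2 with three lemmas. Until the end of its proof, $C$ denotes constants that do not depend on $n$, $N$, the bandwidths or the small parameters $\alpha,\theta,\eta$.

Let $U_{ij}=F_j(X_{ij})$, let $R_{ij}$ be the rank of $X_{ij}$ in covariate $j$, and put $\Delta_{ij}=((R_{ij}-1)/n,R_{ij}/n]$. Define
$$
Q_{jk}(i,l)=n\int_{\Delta_{ij}\times\Delta_{lk}}c_{jk}.
$$
This matrix is doubly stochastic, and $Q_{jk}^\top=Q_{kj}$. For every $\theta>0$ there are $C_\theta$ and $\beta_\theta>0$ with the following properties.
\begin{itemize}
\item[(Q1)] If $\|y\|_\infty\le1$, then $Q_{jk}y$ is within distance $\theta\sqrt n$ of a vector $\phi$ with $|\phi(i)-\phi(l)|\le C_\theta|R_{ij}-R_{lj}|/n$.
\item[(Q2)] If $y$ has at most $\beta_\theta n$ nonzero entries, then $\|Q_{jk}y\|\le\theta\|y\|$.
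\end{itemize}
To see this, write $c_{jk}$ as a polynomial plus a remainder of $L^2$ norm at most $\theta/2$. The remainder gives a matrix of norm at most $\theta/2$. The polynomial is Lipschitz, which gives (Q1), and bounded, which gives (Q2).

For an integer $L$, cut the observations, ordered by covariate $j$, into consecutive \textit{$j$-blocks} with sizes between $L$ and $2L$. Let $\Pi_j$ be the matrix that averages within $j$-blocks.

\begin{Lemma}
For every $\alpha>0$ there is $\beta>0$ such that, for each sufficiently large fixed $L$, w.h.p.\ the following hold for all $j\ne k$, all unions $A$ of $j$-blocks and all unions $B$ of $k$-blocks:
\begin{itemize}
\item[(i)] $|\one_A^\top(I-Q_{jk})\one_B|\le\alpha n$;
\item[(ii)] $|A\cap B|\le\alpha s$ whenever $s=\max(|A|,|B|)\le\beta n$.
\end{itemize}
\end{Lemma}

\textbf{Proof.} Replace each block of $A$ by the smallest interval that contains its values $U_{ij}$, and call the union $A'$. Define $B'$ likewise.

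(i) Fix $\theta>0$. Products of two unions of at most $n/L$ intervals pick out at most $\mathcal N=\exp(Cn\log L/L)$ subsets from any $n$ points. By the Vapnik--Chervonenkis inequality (Devroye, Gy\"orfi and Lugosi, 1996, Theorem 12.5), the probability that the empirical and true measures of some such product differ by more than $\theta$ is at most $8\mathcal Ne^{-n\theta^2/32}$. This tends to zero if $L$ is large. Also $\max_i|U_{ij}-R_{ij}/n|\le\theta$ w.h.p.

On these events, $|A\cap B|/n$ is within $\theta$ of $\int_{A'\times B'}c_{jk}$. Put $\tilde A=\bigcup_{i\in A}\Delta_{ij}$ and $\tilde B=\bigcup_{l\in B}\Delta_{lk}$, so that $\one_A^\top Q_{jk}\one_B/n=\int_{\tilde A\times\tilde B}c_{jk}$. For each interval $J$, the lengths of $A'\cap J$ and $\tilde A\cap J$ are both within $C\theta$ of $\#\{i\in A:U_{ij}\in J\}/n$. The same holds for $B$. Now approximate $c_{jk}$ within $\alpha/4$ in $L^1$ by a finite linear combination of indicators of rectangles, and then take $\theta$ small. This gives (i).

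(ii) Choose $p$ so large that $\gamma'=2(1-1/q)(1-1/p)-1>0$. Uniform spacings are distributed as independent exponential variables divided by their sum. So w.h.p.\ the sum of their $p$th powers is at most $Cn^{1-p}$ in each covariate. By H\"older's inequality, any $s$ spacings then have total length at most $C(s/n)^{1-1/p}$.

Round the intervals of $A'$ and $B'$ outwards to multiples of $1/n$. Each set becomes a union of at most $s/L$ grid intervals, of total length at most $C(s/n)^{1-1/p}$. There are at most $(eLn/s)^{4s/L}$ pairs of such unions. By (A1) and H\"older's inequality, the product of any fixed pair has probability at most $C(s/n)^{1+\gamma'}$. The bound $P\{\mathrm{Bin}(n,u)\ge t\}\le(enu/t)^t$ shows that it contains $\alpha s$ or more observations with probability at most
$$
\{C(s/n)^{\gamma'}/\alpha\}^{\alpha s}\le(s/n)^{\alpha\gamma's/2}.
$$
Here $s\le\beta n$, and $\beta\le1/2$ is small and does not depend on $L$. For large $L$, the union bound is at most $\sum_{1\le s\le\beta n}(s/n)^{\alpha\gamma's/4}$. This tends to zero by dominated convergence. \eop

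The next lemma is a form of restricted type interpolation (Stein and Weiss, 1959). Its use here, to pass from discrepancy to a norm, follows the idea of Bilu and Linial (2006).

\begin{Lemma}
Let the real matrix $M$ have norm at most $C$ on $\ell^{4/3}$ and on $\ell^4$. Suppose that $|x^\top My|\le\alpha s$ for every $s$ and all $x,y\in[-1,1]^n$ with at most $s$ nonzero entries each. Then $\|M\|\le C'\alpha^{1/9}$, where $C'$ depends only on $C$.
\end{Lemma}

\textbf{Proof.} Let $x,y\in[-1,1]^n$ have supports of sizes $s\le t$, in either order. Then
$$
|x^\top My|\le\min(\alpha t,\,Cs^{3/4}t^{1/4})\le C^{8/9}\alpha^{1/9}(st)^{1/2}(s/t)^{1/6}.
$$
For general $x$, sort the entries by decreasing modulus and divide them into groups of sizes $2^u$, $u\ge0$, padding with zeros. Let $x_u$ be the largest modulus in group $u$, so that $\sum_u2^ux_u^2\le2\|x\|^2$. Do the same for $y$. Then
$$
|x^\top My|\le C^{8/9}\alpha^{1/9}\sum_{u,v}2^{u/2}x_u\,2^{v/2}y_v\,2^{-|u-v|/6}\le C'\alpha^{1/9}\|x\|\|y\|.
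$$
\eop

\begin{Lemma}
Let $\eta>0$ and $D_j=I-\diag(\one_{\mathcal E_j})$. For each sufficiently large fixed $N$, w.h.p.\ the following holds for all bandwidths satisfying (B1) and (B2). We have $\|S_j\|\le C$, and for $j\ne k$ and $a\ne k$ the matrices
$$
M_1=(S_jD_j-Q_{jk})S_k,\qquad M_2=(S_j-Q_{jk})Q_{ka},\qquad M_3=\diag(\one_{T_j\setminus T_k})S_k
$$
have norm at most $\eta$.
\end{Lemma}

\textbf{Proof.} Take $L=\lceil N^{3/4}\rceil$.

\textit{Step 1: deterministic bounds.} For $0<t<1$, the set $I_t(i)=\{l:K_j(i,l)>t\}$ is an interval of ranks containing $i$, and $K_j(i,\cdot)=\int_0^1\one_{I_t(i)}dt$. So row $i$ of $S_j$ is a mixture of averages over such intervals. Hence $|S_jy|\le\mathcal M_jy$, where $\mathcal M_jy(i)$ is the largest average of $|y|$ over an interval of ranks containing $i$. For $p>1$, $\|\mathcal M_jy\|_p\le C_p\|y\|_p$ (Hardy and Littlewood, 1930). Thus $S_j$, $M_1$, $M_2$ and $M_3$ have bounded norms on $\ell^{4/3}$, $\ell^2$ and $\ell^4$.

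An interval of ranks cuts at most two blocks. Therefore
\begin{equation}
|S_j(I-\Pi_j)y|(i)\le8L/N\qquad\text{for heavy rows $i$ and }\|y\|_\infty\le1. \label{right}
\end{equation}
By (B2), any $m$ observations consecutive in one covariate include at most $\sqrt N(m/N+1)$ members of the set $T$ of another. It follows that
\begin{equation}
|T_j|\le\frac{2n}{\sqrt N},\qquad |B\cap T_j|\le\frac{|B|}{N^{1/4}},\qquad \|S_jD_j\one_{T_k}\|_\infty\le\frac2{\sqrt N}, \label{thin}
\end{equation}
where $B$ is any union of $k$-blocks. For heavy rows, the last bound follows by integrating over $t$. A light row contributes zero, because its window lies in $T_j$ and $T_j\cap T_k\subset\mathcal E_j$.

By (K) and (B1), both endpoints of $I_t(i)$ are nondecreasing in the rank of $i$. So the $\ell^1$ distances between successive rows of $K_k$, taken in rank order, sum to at most $2n$. Moreover,
$$
\|S_k(i,\cdot)-S_k(l,\cdot)\|_1\le2\|K_k(i,\cdot)-K_k(l,\cdot)\|_1/N_k(i).
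$$
Summing over blocks, and treating the light rows separately, we obtain
\begin{equation}
\|(I-\Pi_k)S_ky\|_1\le8Ln/N+2|T_k|\qquad\text{for }\|y\|_\infty\le1. \label{left}
\end{equation}

Fix a small $\theta>0$. It suffices to verify the hypothesis of Lemma 2, with $\alpha=C\theta$, for all large $N$. Let $x,y\in[-1,1]^n$ have supports $F,F'$ of size at most $s$.

\textit{Step 2: small supports.} Put $v=S_k\one_{F'}$. If $l\notin T_k$ and $v(l)>\theta$, then by (\ref{right}) $l$ belongs to
$$
O=\{\mathcal M_k\Pi_k\one_{F'}>\theta/2\},\qquad\text{and}\qquad|O|\le Cs/\theta^2.
$$
An interval on which the average of $\Pi_k\one_{F'}$ exceeds $\theta/2$ lies in $O$, and it meets a block that lies wholly in $O$. So every maximal run of $O$ has at least $L$ members. The union $B$ of the $k$-blocks meeting $O$ thus satisfies $|B|\le5|O|\le Cs/\theta^2$, and
\begin{equation}
v\le\theta\one+\one_{T_k}+\one_B. \label{split}
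\end{equation}
By (\ref{thin}), $|B\cap T_j|\le\theta^2s$ for large $N$. This already gives $|x^\top M_3y|\le2\theta s$ for every $s$.

Next we bound $\one_F^\top S_j\one_B$. The light rows contribute at most
$$
\one_F^\top S_j\one_{B\cap T_j}\le C(s|B\cap T_j|)^{1/2}\le C\theta s.
$$
Let $A$ be the union of the $j$-blocks on which $\Pi_j\one_B>\theta$. Then $\theta|A|\le|A\cap B|\le|B|$. Suppose that $s\le\beta n$, where $\beta>0$ is small and depends on $\theta$ but not on $N$. Lemma 1(ii) with $\alpha=\theta^6$ gives $\theta|A|\le\theta^5|B|$, so $|A|\le C\theta^2s$. By (\ref{right}), the heavy rows contribute at most
$$
(8L/N+\theta)s+\one_F^\top S_j\one_A\le C\theta s.
$$
Together with (\ref{thin}) and (\ref{split}), these bounds give $|x^\top S_jD_jS_ky|\le C\theta s$.

Taking $\beta\le\beta_\theta$, we also have $\|Q_{kj}x\|\le\theta\sqrt s$ and $\|Q_{ka}y\|\le\theta\sqrt s$ by (Q2). Thus the required bound holds for $M_1$ and $M_2$ when $s\le\beta n$.

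\textit{Step 3: large supports.} Call a vector \textit{negligible} if its norm is w.h.p.\ below any prescribed positive multiple of $\sqrt n$ once $N$ is large, uniformly in $y$ and in the bandwidths. For $s>\beta n$ it suffices to show that $M_1y$ and $M_2y$ are negligible.

The vectors $(I-D_j)S_ky$, $(I-\Pi_k)S_ky$ and $(I-\Pi_k)Q_{ka}y$ are negligible by (\ref{thin}), (\ref{left}) and (Q1). It remains to treat $(S_j-Q_{jk})u$, where $u\in[-1,1]^n$ is constant on $k$-blocks. Write
$$
(S_j-Q_{jk})u=S_j(I-\Pi_j)u+S_j\Pi_j(I-Q_{jk})u+(S_j\Pi_j-I)Q_{jk}u.
$$
The first term is negligible by (\ref{right}) and the bound on $|T_j|$. By Lemma 1(i), $\Pi_j(I-Q_{jk})u$ has $\ell^1$ norm at most $4\alpha n$, with $\alpha$ as small as we please. Its entries are bounded by 2, so the second term is negligible. The matrix $S_j\Pi_j$ averages over ranks within distance $n/N+2L$, so the third term is negligible by (Q1). \eop

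\textbf{Proof of Theorem 2.} We first recall the population problem; compare Breiman and Friedman (1985) and Mammen, Linton and Nielsen (1999). Let $P_{jk}$ be the integral operator with kernel $c_{jk}$, acting on the functions in $L^2[0,1]$ with mean zero. It is compact by (A1). Let $\mathcal L$ be the block operator with blocks $P_{jk}$ for $k<j$ and zero otherwise. The population sweep is the compact operator $-(I+\mathcal L)^{-1}\mathcal L^*$.

If $g$ is a unit eigenvector with eigenvalue $\lambda$, and $\omega=\langle\mathcal Lg,g\rangle$, then $\lambda(1+\omega)=-\bar\omega$. By (A2),
$$
|1+\omega|^2-|\omega|^2=E\Big|\sum_jg_j(F_j(X_j))\Big|^2>0 .
$$
So $|\lambda|<1$, and compactness gives $\rho_0<1$. Hence $I+\mathcal L+\bar z\mathcal L^*$ and its adjoint have uniformly bounded inverses for $|z|\le1/\rho$.

Identify a vector attached to covariate $j$ with a step function on the cells $\Delta_{ij}$. Then $Q_{jk}$ is the compression of $P_{jk}$ to step functions. These compressions converge to $P_{jk}$ in norm, by compactness. So for large $n$, all $|z|\le1/\rho$ and all centred vectors $g_1,\dots,g_d$,
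\begin{equation}
\max_k\|g_k\|\le C\max_k\Big\|g_k+\sum_{j\ne k}z_{jk}Q_{kj}g_j\Big\|. \label{resolvent}
\end{equation}

Work on the event of Lemma 3, with $\eta$ small. Suppose that $G(z)$ is singular for some $|z|\le1/\rho$. Take a left null vector $(\pi_1,\dots,\pi_d)$ with $\max_k\|\pi_k\|=1$. It satisfies $\pi_k=-\sum_{j\ne k}z_{jk}S_j^\top H\pi_j$. Summing the entries shows that each $\pi_k$ is centred. Therefore
\begin{equation}
\pi_k=-\sum_{j\ne k}z_{jk}w_j,\qquad\text{where }w_j=S_j^\top\pi_j. \label{dual}
\end{equation}
Write $O(\eta)$ for a vector of norm at most $C\eta$. Define the centred vectors $g_k=-\sum_{j\ne k}z_{jk}Q_{kj}\pi_j$. The bound on $M_2^\top$ gives $Q_{ak}(\pi_k-g_k)=O(\eta)$ for $a\ne k$. Hence
$$
g_k+\sum_{j\ne k}z_{jk}Q_{kj}g_j=\sum_{j\ne k}z_{jk}Q_{kj}(g_j-\pi_j)=O(\eta),
$$
and (\ref{resolvent}) gives $g_k=O(\eta)$.

Let $e_j=(I-D_j)w_j$ be the restriction of $w_j$ to $\mathcal E_j$. Multiply (\ref{dual}) by $S_k^\top$. The bounds on $M_1^\top$ and $g_k$ give
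\begin{equation}
w_k=-\sum_{j\ne k}z_{jk}S_k^\top e_j+O(\eta). \label{source}
\end{equation}
If every $e_j=O(\eta)$, then (\ref{source}) and (\ref{dual}) give $\pi_k=O(\eta)$ for all $k$. This is a contradiction for small $\eta$. In part (a) the $e_j$ vanish, so (a) is proved.

For (b), suppose first that $W_j(i)=W_k(i)=\{i\}$. With constant bandwidths the matrices $K_j$ are symmetric, so both $S_j^*$ and $S_k^*$ fix $H\one_{\{i\}}$. The vector with components $\mathbf m_j=-\mathbf m_k=H\one_{\{i\}}$, and all others zero, is then a null vector of $G(1)$. Thus \textit{a doubly isolated observation rules out convergence for any constant bandwidths.}

Now suppose that there is no such observation, and let $|z|\le1$. We show that again $e_j=O(\eta)$, which proves (b). Put $Z_k=\bigcup_{i\in\mathcal E_k}W_k(i)$. In (\ref{source}), the part of $e_j$ outside $T_k$ contributes $O(\eta)$, by the bound on $M_3^\top$. The rest of $e_j$ is supported on $\mathcal E_k$ and contributes only on $Z_k$. So the vector
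$$
\xi(l)=\sum_{a:\,l\notin Z_a}|w_a(l)|
$$
is $O(\eta)$.

Let $i\in\mathcal E$, and let $j<k$ be the two covariates with $i\in T_j\cap T_k$. Let $\xi_i$ be the maximum of $\xi$ over $W_j(i)\cup W_k(i)$. By (B3) these sets are disjoint for different $i$, so
\begin{equation}
\sum_{i\in\mathcal E}\xi_i^2\le C\eta^2. \label{xi}
\end{equation}
Put $s_j=S_j(i,i)$ and $b_j=\sum_{l\ne i}S_j(l,i)\pi_j(l)$, and define $s_k$ and $b_k$ in the same way.

We claim that $\sum_{l\ne i}S_j(l,i)\le C(1-s_j)$. If $s_j\ge1/2$, the sum is at most $N_j(i)-1\le2(1-s_j)$. Otherwise we use the covering argument of Devroye and Wagner (1980). Divide $[X_{ij}-h_j,X_{ij}+h_j]$ into four intervals of length $h_j/2$. If one of them contains $m$ observations, each of these has $N_j(l)\ge mK(1/2)$. So the sum is at most $4/K(1/2)$, and the claim follows.

By (B3), a member of $W_j(i)\setminus\{i\}$ lies in no $Z_a$ with $a\ne j$. Hence (\ref{dual}) and the claim give $|b_j|\le C(1-s_j)\xi_i$, and likewise $|b_k|\le C(1-s_k)\xi_i$. Also $i\notin Z_a$ for $a\ne j,k$, so $\sum_{a\ne j,k}|w_a(i)|\le\xi_i$. At the entry $i$, (\ref{dual}) yields
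\begin{align*}
w_j(i)&=-s_j\Big\{w_k(i)+\sum_{a\ne j,k}z_{aj}w_a(i)\Big\}+b_j,\\
w_k(i)&=-s_k\Big\{zw_j(i)+\sum_{a\ne j,k}z_{ak}w_a(i)\Big\}+b_k.
\end{align*}
Put $p=s_js_k$. Eliminating $w_j(i)$, we find
\begin{equation}
(1-zp)w_k(i)=s_k\sum_{a\ne j,k}(zs_jz_{aj}-z_{ak})w_a(i)+b_k-zs_kb_j. \label{local}
\end{equation}
The right side has modulus at most $C(|1-z|+1-p)\xi_i$. Since $|z|\le1$,
$$
1-p\le|1-zp|\qquad\text{and}\qquad|1-z|\le2|1-zp|.
$$
As $i$ is not doubly isolated, $p<1$ and we may divide by $1-zp$. This gives $|w_k(i)|\le C\xi_i$, however close $p$ is to 1. The equation for $w_j(i)$ then gives $|w_j(i)|\le C\xi_i$. By (\ref{xi}), every $e_j=O(\eta)$. \eop

\textbf{Proof of Theorem 3.} Put
$$
b=\frac{\log n}n,\qquad\gamma=1-\frac2q,\qquad f_*=\min_{j,x}f_j(x),\qquad\nu=\min(\gamma,\epsilon f_*/2),\qquad t_0=2+\lceil1/\nu\rceil.
$$
Fix $N\ge t_0^2$ large enough for Theorem 2. By the Glivenko--Cantelli theorem, there is $h_0>0$ such that w.h.p.\ (B1) holds whenever all $h_j\le h_0$. A \textit{slab} is a set on which one covariate is restricted to an interval. By (A1), (A3) and H\"older's inequality,
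\begin{equation}
P(X_j\in J,\ X_k\in J')=O(b^{1+\gamma}) \label{box}
\end{equation}
uniformly over $j\ne k$ and intervals $J,J'$ of length $O(b)$.

\textit{Step 1: if $\tau\in(0,\infty)^d$ is fixed and $\psi_{jk}(\tau)<1$, then w.h.p.\ some $i$ has $\delta_{ij}>\tau_jb$ and $\delta_{ik}>\tau_kb$.}

There are $c>0$ and a set $\mathcal O$ of positive probability for $(X_j,X_k)$ on which $2\{\tau_jf_j(x)+\tau_kf_k(y)\}\le1-c$. Let $Z$ count the observations in $\mathcal O$ with the stated property. Let $p_i$ be the probability of the union of the two slabs of half-widths $\tau_jb$ and $\tau_kb$ centred at observation $i$. Given its position, it has the property with probability $(1-p_i)^{n-1}$. Hence $EZ\ge n^{c-o(1)}$.

Pairs of observations whose parallel slabs overlap contribute $O(nb)EZ$ to $EZ^2$. For any other pair $i,l$, the four slabs have a union of probability $p_i+p_l-o(1/n)$, by (\ref{box}). So $EZ^2\le(1+o(1))(EZ)^2$, and $Z>0$ w.h.p.

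\textit{Step 2: fix $\kappa>1$ and $\tau\in[\epsilon/2,\infty)^d$ with $\psi(\tau)>1-\nu$. Then w.h.p.\ (B2) and (B3) hold for all bandwidths with $h_j\ge\kappa\tau_jb$, $j=1,\dots,d$. If $\psi(\tau)>1$, then also $\mathcal E=\emptyset$ for all of them.}

Choose a constant $\Lambda>\max(4/f_*,\tau_1,\dots,\tau_d)$. Take a union bound over a grid of mesh $\Lambda b/4$. It shows that w.h.p., in each covariate, every subinterval of $[0,1]$ of length $\Lambda b/2$ contains more than $N/K(1/2)$ observations. On this event, $T_j$ is empty unless $h_j<\Lambda b$.

Call $i$ \textit{$j$-sparse} if at most $N'=N/K(1/\kappa)$ observations lie within $\tau_jb$ of it in covariate $j$. Let $T_j'$ consist of the observations within $\Lambda b$ of a $j$-sparse one in that covariate. Every light row is sparse, so on the event above $T_j\subset T_j'$ for all the bandwidths considered. The sets $T_j'$ do not depend on these bandwidths. Call $i$ and $l$ \textit{$j$-close} if $|X_{ij}-X_{lj}|\le4\Lambda b$.

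Put $\mu_j(x)=2\tau_jf_j(x)$ on $[2\Lambda b,1-2\Lambda b]$ and $\mu_j(x)=\nu$ elsewhere, so that $\mu_j\ge\nu$. Condition on the positions of a bounded number of observations. Impose on them some requirements of the form $l\in T_j'$, where no two requirements with the same $j$ concern $j$-close observations. We claim that, uniformly in the positions,
\begin{equation}
P(\text{all requirements hold}\mid\text{positions})\le n^{-\sum\mu_j(X_{lj})+o(1)}, \label{void}
\end{equation}
where the sum runs over the requirements.

Indeed, each requirement yields an interval within $2\Lambda b$ of $X_{lj}$ that has probability at least $\{\mu_j(X_{lj})-o(1)\}b$ and contains at most $N'$ observations. Rounding its endpoints inwards to multiples of $1/n$ leaves $O(\log^2n)$ choices. The resulting parallel slabs are disjoint, and the others overlap in probability $o(b)$ by (\ref{box}). Their union contains a bounded number of the remaining observations. The binomial formula and a union bound give (\ref{void}).

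The boundary strips have probability $O(b)$, so (\ref{void}) implies
\begin{equation}
E|T_j'\cap T_k'|\le n^{\sigma+o(1)},\qquad\text{where }\sigma=\max\{1-\psi(\tau),-2\nu\}<\nu. \label{double}
\end{equation}
If $\psi(\tau)>1$, this shows that $\mathcal E=\emptyset$ w.h.p. Similarly, the expected number of observations in three of the sets $T_j'$ is at most $n^{\sigma-\nu+o(1)}\to0$.

We now count ordered lists of distinct observations, of bounded length. Call an entry \textit{attached} if, for some $k\ne a$, it is $k$-close to an earlier entry and either is $a$-close to an earlier entry or belongs to $T_a'$. To bound the expected number of lists, keep the requirement of membership in $T_a'$ only when the entry is $a$-close to no earlier one. Then apply (\ref{void}) and integrate over the positions, starting with the last. An entry that is merely close to an earlier one contributes a factor $O(nb)=n^{o(1)}$. By (\ref{box}), an attached entry contributes a factor
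$$
O(nb^{1+\gamma})+O(nb)\,n^{-\nu+o(1)}\le n^{-\nu+o(1)}.
$$

Any $N$ observations consecutive in covariate $k$ are pairwise $k$-close. So a failure of (B2) gives a list of $t_0$ observations in which all but the first are attached. The expected number of such lists is at most $n^{1-(t_0-1)\nu+o(1)}\to0$.

If $i\in\mathcal E_j$, then $h_j<\Lambda b$, so all members of $W_j(i)$ are $j$-close to $i$. The disjointness in (B3) can fail in three ways. Each involves some $i\in\mathcal E_j$ and some $l\in W_j(i)\setminus\{i\}$.
\begin{itemize}
\item If $l\in\mathcal E$, then $l\in T_a'$ for some $a\ne j$. So $l$ is attached in the list $(i,l)$.
\item If $l\in W_k(i)$ with $k\ne j$ and $i\in\mathcal E_k$, then $l$ is again attached in $(i,l)$.
\item If $l\in W_k(i')\setminus\{i'\}$ with $i'\ne i$ and $i'\in\mathcal E_k$, then $i'\in T_a'$ for some $a\ne k$. So $i'$ is attached in $(i,l,i')$.
\end{itemize}
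In each case the first entry lies in two of the sets $T'$ and contributes the factor in (\ref{double}). The expected number of these lists is at most $n^{\sigma-\nu+o(1)}\to0$. This completes Step 2.

\textit{Step 3: all bandwidths at once.} We may assume that $\zeta<\nu/2$. Choose $\kappa>1$ with $\kappa^2<1+\zeta$. Form the finite grid $\epsilon/\kappa,\epsilon,\epsilon\kappa,\dots$, stopping at the first value that exceeds $1/f_*$. Given $\mathbf h$, let $\tau_j$ be the largest grid value with $\kappa\tau_jb\le h_j$. Only finitely many vectors $\tau$ arise, and
$$
\psi(\tau)\ge\min\{\psi(\mathbf h)/(\kappa^2b),\,2\}.
$$

If $\psi(\mathbf h)>(1-\zeta)b$, then $\psi(\tau)>1-\nu$, and Step 2 and Theorem 2(b) give (a). If $\psi(\mathbf h)\ge(1+\zeta)b$, then $\psi(\tau)>1$, and Theorem 2(a) gives $\rho_n<\rho$.

Finally, suppose that $\psi_{jk}(\mathbf h)\le(1-\zeta)b$ for some pair. Then $\tau_j$ and $\tau_k$ are below the top of the grid, so $h_j\le\kappa^2\tau_jb$ and $h_k\le\kappa^2\tau_kb$. Also $\psi_{jk}(\kappa^2\tau)\le\kappa(1-\zeta)<1$. By Step 1 there is a doubly isolated observation, and the algorithm does not converge. This proves (a) in the remaining case and completes (b). \eop

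\textbf{Proof of Corollary 1.} A doubly isolated observation exists if $h<\hat h$, and none exists if $h>\hat h$. For small $\epsilon$, Step 1 above gives $\hat h>\epsilon b$ w.h.p. The first assertion now follows from Theorem 3(a).

For uniform marginals, take $h=(\log n+x)/(4n)$. Let $Z$ count the triples $(i,j,k)$ with $j<k$ and $\min(\delta_{ij},\delta_{ik})>h$, so that $\hat h\le h$ exactly when $Z=0$. We compute the $t$th factorial moment of $Z$. Each of the $t$ triples requires two slabs of half-width $h$ to contain no other observation.

Order the observations involved. Call a slab \textit{free} if its centre is more than $2h$ from 0, from 1 and from all earlier observations, in the covariate concerned. By (\ref{box}), $m$ free slabs avoid the rest of the sample with conditional probability $(1+o(1))(e^{-x}/n)^{m/2}$. Hence the terms with $t$ distinct observations and all slabs free sum to $\{\binom d2e^{-x}\}^t+o(1)$.

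For the other terms, integrate over the positions starting with the last. An observation with exactly two slabs, both free, contributes a factor $O(1)$. With three or more slabs, all free, it contributes $O(n^{-1/2})$. With exactly one slab that is not free, it contributes $O(nh\cdot n^{-1/2})$. With two or more that are not free, it contributes $O(nh^{1+\gamma})$. So the other terms sum to $o(1)$, and $Z$ is asymptotically Poisson with mean $\binom d2e^{-x}$. \eop

\textbf{Proof of Theorem 4.} After changing the $c_j$, we may assume that the marginals have the standard normal density $\varphi$. A Gaussian integral shows that (A1) holds for $2<q<1+1/r$. Condition (A2) holds because the joint density is positive everywhere. For a pair with correlation $\varrho\in(-1,1)$,
\begin{equation}
P(X_j>u,\ X_k>u)\asymp u^{-2}e^{-u^2/(1+\varrho)}\qquad(u\to\infty). \label{tail}
\end{equation}
Indeed, the density at $(u+s,u+t)$ is $\exp\{-(u^2+us+ut)/(1+\varrho)\}$ times the density at $(s,t)$. Note also that $(nh^*)^{2/(1+r)}=n/\log n$.

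Suppose first that $h/h^*\to0$. After a change of sign, some pair $j,k$ has correlation $r$. Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega h/h^*\to0$, and define $u$ by $e^{-u^2/2}=\omega/(nh^*)$. By (\ref{tail}), the expected number of observations with $X_{ij},X_{ik}>u$ is of order $\omega^{2/(1+r)}$. This number is binomial, so w.h.p.\ it exceeds half its mean. Since $uh\to0$, such an observation has a neighbour in one of its two windows with conditional probability $O(nh\varphi(u))=O(\omega h/h^*)\to0$. By Markov's inequality, w.h.p.\ one of them is doubly isolated.

Now suppose that $h/h^*\to\infty$. We verify the conditions of Theorem 2(a) for large fixed $N$; the constants below may depend on $N$. Condition (B1) holds w.h.p.\ because $h\to0$. W.h.p.\ all $|X_{lj}|\le\sqrt{2\log n}$, and we count only observations in this range. Put
$$
\tilde h=\min(h,n^{-(1-r)/4}),\qquad\lambda(x)=n\tilde h\varphi(x),
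$$
so that $\tilde h/h^*\to\infty$.

Let $X_{lj}=x$. If $l\in T_j$, then one of the six intervals $[x+th_j/2,\,x+(t+1)h_j/2]$, $-3\le t\le2$, contains at most $N/K(1/2)$ observations. Each of these intervals has probability at least $c\tilde h\varphi(x)$. To see this, note that for $h\le(\log n)^{-1/2}$ the density on the interval is at least a constant times $\varphi(x)$, while for larger $h$ the probability is at least $n^{-o(1)}\varphi(x)$. Hence
\begin{equation}
P(l\in T_j\mid X_{l1},\dots,X_{ld})\le Ce^{-c\lambda(X_{lj})}. \label{gthin}
\end{equation}
In particular, w.h.p.\ $\lambda(X_{lj})\le\log^2n$ for all $l\in T_j$. For $1\le y\le2\log^2n$, (\ref{tail}) applied in the four quadrants gives
$$
nP\{\lambda(X_j)\le y,\ \lambda(X_k)\le y\}\le Cy^2(h^*/\tilde h)^{2/(1+r)}.
$$
Apply (\ref{gthin}) in the covariate with the larger value of $\lambda$, and sum over $y=1,2,4,\dots$. The expected size of $T_j\cap T_k$ is then at most $C(h^*/\tilde h)^{2/(1+r)}+o(1)$, which tends to zero. So $\mathcal E=\emptyset$ w.h.p.

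It remains to verify (B2). The inequality $\lambda(X_{lj})\le\log^2n$ implies $|X_{lj}|\ge u_n$ for a sequence with $u_n^2=(1+r-o(1))\log n$. Condition on all values of covariate $k$. The events $|X_{lj}|\ge u_n$ are then independent. The conditional means are at most $r\sqrt{2\log n}$ in modulus, and $2r^2<1+r$. So each event has probability at most $n^{-c_0}$, where $c_0>0$ does not depend on $N$. The probability that some $N$ consecutive observations include $\lceil2/c_0\rceil$ of these events is $O(1/n)$. Hence (B2) holds w.h.p.\ once $\sqrt N\ge\lceil2/c_0\rceil$, and Theorem 2(a) gives $\rho_n<\rho$.

For $h=n^{-1/5}$ we have $h/h^*=n^{(3-5r)/10}(\log n)^{(1+r)/2}$. This tends to infinity if $r\le3/5$ and to zero otherwise. \eop

\section*{References}
\begin{description}
\item Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. \textit{Combinatorica} \textbf{26} 495--519.
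\item Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \textit{J. Amer. Statist. Assoc.} \textbf{80} 580--598.
\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models (with discussion). \textit{Ann. Statist.} \textbf{17} 453--555.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \textit{A Probabilistic Theory of Pattern Recognition}. Springer, New York.
\item Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. \textit{Ann. Statist.} \textbf{8} 231--239.
\item Ghosh, S., Hastie, T. and Owen, A. B. (2022). Backfitting for large scale crossed random effects regressions. \textit{Ann. Statist.} \textbf{50} 560--583.
\item Hardy, G. H. and Littlewood, J. E. (1930). A maximal theorem with function-theoretic applications. \textit{Acta Math.} \textbf{54} 81--116.
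\item Hiabu, M., Mammen, E. and Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.
\item Lee, Y. K., Mammen, E. and Park, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. \textit{Ann. Statist.} \textbf{38} 2857--2883.
\item Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \textit{Ann. Statist.} \textbf{27} 1443--1490.
\item Opsomer, J. D. (2000). Asymptotic properties of backfitting estimators. \textit{J. Multivariate Anal.} \textbf{73} 166--179.
\item Opsomer, J. D. and Ruppert, D. (1997). Fitting a bivariate additive model by local polynomial regression. \textit{Ann. Statist.} \textbf{25} 186--211.
\item Papaspiliopoulos, O., Stumpf-F\'etizon, T. and Zanella, G. (2023). Scalable Bayesian computation for crossed and nested hierarchical models. \textit{Electron. J. Stat.} \textbf{17}; arXiv:2103.10875.
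\item Penrose, M. D. (1997). The longest edge of the random minimal spanning tree. \textit{Ann. Appl. Probab.} \textbf{7} 340--361.
\item Stein, E. M. and Weiss, G. (1959). An extension of a theorem of Marcinkiewicz and some of its applications. \textit{J. Math. Mech.} \textbf{8} 263--284.
\item Xia, Y. (2009). A note on the backfitting estimation of additive models. \textit{Bernoulli} \textbf{15} 1148--1153; arXiv:0903.3470.
\end{description}

\end{document}
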